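# When Does the Distribution of Distances Determine a Point-set under Unknown Isotropic Noise?

Claude

*Autonomous unpublished manuscript*

**Abstract—** Boutin, Lee and Comer showed that the distribution of the distance between two noisy samples of a generic point-set determines its shape, provided the noise is a known spherical Gaussian. We assume only that the noise is isotropic and common to all the points. In dimension at least two, if the noise has all exponential moments, we show that the distribution of distances determines both the noise and the noiseless distribution of distances. For heavier tails there is a threshold. Almost every set of $n\ge3$ equally weighted points in the plane has a critical rate $a^*$. Its shape is determined among $n$-point sets if the noise has an exponential moment of order above $a^*$. It is not determined if the noise has a log-Lipschitz density varying at an exponential rate below $a^*$. For diameter $D$ we have $a^*\le(\frac52+o(1))(\log n)/D$, and the constant $\frac52$ is optimal in the worst case.

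## I. INTRODUCTION

A histogram of distances is a convenient signature for a set of unlabeled landmarks, because it can be computed without aligning anything. In a database, however, the entries may come from different sensors whose errors have never been calibrated. The existing guarantees [3], [4] compare two point-sets blurred by the same Gaussian. This leads us to ask: *can a change of shape be exactly concealed by a change of noise?*

For isotropic noise, the answer depends on the tails. With Gaussian or bounded noise, a change in a generic shape can never be concealed. With Student noise, however narrow, every small enough deformation of almost every planar point-set can be concealed. The transition occurs at exponential tails, and we locate it exactly in terms of the complex zeros of a sum of Bessel functions.

Identification under unknown noise has been studied for mixtures of symmetric laws on the line [5] and for noise with independent blocks of coordinates [6]. In those works the samples themselves are observed, whereas we observe only one distance per pair. The idea of separating the factors of a convolution by their complex zeros is used in blind deconvolution [7]. Our sharp count of zeros rests on the Ax–Schanuel theorem of [8].

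## II. THE CASE OF KNOWN NOISE

Let $P=(p_1,\dots,p_n)$ be a planar point-set, with repetitions allowed. Its *shape* is its class under relabeling and rigid motions, including reflections. Its *bag of distances* is the multiset of the $N=\binom n2$ numbers $\|p_i-p_j\|^2$, $i<j$.

**Theorem 1** (Boutin and Kemper [1], [2])**:** For $P$ outside the zero set of a nonzero polynomial, every $n$-point set with the same bag of distances as $P$ has the same shape as $P$.

We call such point-sets *generic*. A *noise* is a probability measure $\kappa$, and it is *isotropic* if it is invariant under orthogonal maps. A sample of the *noisy point-set* $(P,\kappa)$ is $X=p_I+Z$, where $I$ is uniform on $\{1,\dots,n\}$ and $Z\sim\kappa$ is independent of $I$. The *distribution of distances* of a probability measure is the law of $\Delta=\|X_1-X_2\|^2$ for two independent samples.

Boutin, Lee and Comer [3] proved that, for a fixed spherical Gaussian $\kappa$, this law determines the bag of $P$. Boutin, King and Walther [4] extended the result to $\mathbb R^d$ and to unequal weights. Both proofs extract power sums of the bag from the explicit moment generating function of $\Delta$, which requires knowing the noise.

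## III. GENERALIZATION TO UNKNOWN NOISE

We say that $\kappa$ has an *exponential moment of order* $a$ if $\int e^{a\|p\|}d\kappa(p)<\infty$.

**Theorem 2:** Let $d\ge2$. Let $\mu,\bar\mu$ be finitely supported probability measures on $\mathbb R^d$, and let $\kappa,\bar\kappa$ be isotropic noises. Suppose that $\kappa$ has exponential moments of all orders. If $\mu*\kappa$ and $\bar\mu*\bar\kappa$ have the same distribution of distances, then $\kappa=\bar\kappa$, and $\mu$ and $\bar\mu$ have the same distribution of distances.

No genericity is needed, and the two supports may have different sizes. In particular, the Euclidean reconstruction theorems of [3], [4] remain true when the competing point-set is allowed an arbitrary isotropic noise.

For heavier tails we return to the plane and to equal weights. Put
$$B_P(z)=\frac1{n^2}\sum_{i,j=1}^nJ_0\big(z\|p_i-p_j\|\big),\qquad z\in\mathbb C,$$
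where $J_0$ is the Bessel function. Let $\nu_P(a)$ be the number of zeros of $B_P$, with multiplicity, in the strip $|\operatorname{Im}z|\le a$. If $P$ has positive diameter, this number is finite and tends to infinity with $a$ (see Claim 2). The *critical rate* of $P$ is
$$a^*(P)=\min\{a\ge0:\ \nu_P(a)\ge4(n-1)\}.$$

We say that a positive density $\psi$ *varies at rate at most* $a$ if $\log\psi$ is Lipschitz and, for some constant $C$,
$$\psi(p+v)\le Ce^{a\|v\|}\psi(p)\quad\text{for all }p,v\in\mathbb R^2.$$

**Theorem 3:** Let $n\ge3$. For almost every $P\in(\mathbb R^2)^n$, we have $\nu_P(0)=0$, and the following hold for every isotropic noise $\kappa$.

1. Suppose that $\kappa$ has an exponential moment of order $a>a^*(P)$. If $Q$ has $n$ points, $\bar\kappa$ is isotropic, and $(Q,\bar\kappa)$ has the same distribution of distances as $(P,\kappa)$, then $Q$ has the shape of $P$ and $\bar\kappa=\kappa$.

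2. Suppose that $\kappa$ has a density varying at rate at most $a$, where $0<a<a^*(P)$. Then the shape of $P$ lies in a family of shapes of $n$-point sets, of dimension at least
$$2n-3-\tfrac12\nu_P(a)\ \ge\ 1,$$
each of which has the distribution of distances of $(P,\kappa)$ under a suitable isotropic noise with positive density.

The next theorem gives the size of the critical rate.

**Theorem 4:** There is an absolute constant $C$ such that every planar set $P$ of $n\ge3$ points with diameter $D>0$ satisfies
$$D\,a^*(P)\le\tfrac52\log n+\log\log n+C.$$
For each $n\ge3$, there is a nonempty open set of point-sets on which $D\,a^*(P)\ge\frac52\log n-C$.

Finally, a third sample removes the need for any tail condition.

**Theorem 5:** Let $P,Q$ be planar $n$-point sets and let $\kappa,\bar\kappa$ be arbitrary isotropic noises. Suppose that the three distances between three independent samples have the same joint law under $(P,\kappa)$ and $(Q,\bar\kappa)$. Then $P$ and $Q$ have the same bag of distances.

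These theorems concern exact distributions, and we make no claim about sample sizes. They are proved in Section V.

## IV. EXAMPLES

*Gaussian or bounded isotropic noise.* By Theorems 1 and 2, a generic shape is determined however wide the noise is.

*Exponential noise.* The density proportional to $e^{-\|p\|/\sigma}$ has exponential moments of all orders below $1/\sigma$, and it varies at rate at most $1/\sigma$. So, for almost every $P$, the shape is determined when $\sigma<1/a^*(P)$ and is not determined when $\sigma>1/a^*(P)$. By Theorem 4, it suffices that
$$\sigma<\Big(\frac25-o(1)\Big)\frac D{\log n},$$
and $\frac25$ cannot be replaced by a larger constant.

*Student noise.* The density proportional to $(1+\|p\|^2/\sigma^2)^{-s}$, with $s>1$, varies at rate at most $a$ for every $a>0$. For almost every $P$ we can choose $a$ with $\nu_P(a)=0$. The family in Theorem 3 is then a full neighborhood of the shape of $P$, however small $\sigma$ is.

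*The hypotheses of Theorem 2.* Isotropy cannot be dropped, since $P$ with noise uniform on $Q$ is the same measure as $Q$ with noise uniform on $P$. Taking $P=\{-1,1\}$ and $Q=\{-2,2\}$ shows that the theorem also fails on the line.

## V. PROOFS

### A. Proofs of Theorems 2 and 5

Let $j_d(z)$ be the average of $e^{iz\theta_1}$ over unit vectors $\theta\in\mathbb R^d$, so that $j_2=J_0$. It is even and entire, with $|j_d(z)|\le e^{|\operatorname{Im}z|}$ and $j_d'(z)=-\frac zd\,j_{d+2}(z)$. Hankel's asymptotic expansion [10, Ch. VII] gives
$$|j_d(z)|\le C_d\,|z|^{-(d-1)/2}e^{|\operatorname{Im}z|},\tag{1}$$
and a lower bound of the same form when $|\operatorname{Im}z|$ is large.

For $\mu=\sum w_i\delta_{p_i}$ and $Z\sim\kappa$, set
$$B(z)=\sum_{i,j}w_iw_j\,j_d(z\|p_i-p_j\|),\qquad f(z)=E\,j_d(z\|Z\|).$$
Define $\bar B,\bar f$ from $\bar\mu,\bar\kappa$ in the same way. For real $z$, the value $B(z)$ is the average of $|\hat\mu(z\theta)|^2$, so it is nonnegative.

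**Claim 1:** The measures $\mu*\kappa$ and $\bar\mu*\bar\kappa$ have the same distribution of distances if and only if
$$f^2B=\bar f^2\bar B\quad\text{on }\mathbb R.\tag{2}$$
If (2) holds and $\kappa$ has an exponential moment of order $a>0$, then $B$ and $\bar B$ have the same zeros of odd order in $|\operatorname{Im}z|<a$. If in addition $B=\bar B$, then $\kappa=\bar\kappa$.

*Proof:* By isotropy, $\hat\kappa(\xi)=f(\|\xi\|)$. Averaging the characteristic function of $X_1-X_2$ over a sphere gives Debye's formula [11],
$$E\,j_d(z\sqrt\Delta)=f(z)^2B(z).$$
The left side is the radial profile of the characteristic function of $\sqrt\Delta\,\theta$, where $\theta$ is an independent uniform unit vector. It therefore determines the law of $\Delta$, which proves the first assertion.

If $\kappa$ has an exponential moment of order $a$, then $Ee^{a\sqrt\Delta}<\infty$. Since $\bar\mu$ has bounded support, $Ee^{a\|\bar Z_1-\bar Z_2\|}<\infty$, and Fubini's theorem gives $Ee^{a\|\bar Z_1\|}<\infty$. So $f$ and $\bar f$ are holomorphic in the strip, they equal $1$ at the origin, and (2) holds throughout the strip. The orders of $B$ and $\bar B$ thus agree modulo $2$ at each point of it. If $B=\bar B$, then $f=\bar f$, and so $\kappa=\bar\kappa$. ∎

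**Claim 2:** Let $d\ge2$. If $B$ is nonconstant, it has infinitely many zeros, but only finitely many in each horizontal strip. If $B$ and $\bar B$ have the same zeros of odd order in $\mathbb C$, then $B=\bar B$.

*Proof:* Write $B=c_0+\sum_{l\ge1}c_l\,j_d(\delta_lz)$, with $c_0>0$ and distinct $\delta_l>0$. By (1), $B$ tends to $c_0$ at infinity in each horizontal strip, so it has finitely many zeros there. If $B$ is nonconstant, it is a nonpolynomial entire function of $z^2$ of order at most $1/2$. By Hadamard's theorem it has infinitely many zeros.

For the last assertion we may assume, by symmetry, that $B$ is nonconstant, since otherwise $B=\bar B=1$. Observe that a nontrivial linear combination of functions $j_d(\delta z)$, with distinct $\delta>0$, has no zeros with $|\operatorname{Im}z|$ large. Indeed, by (1) and the matching lower bound, the term with the largest $\delta$ dominates there.

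Applied in dimension $d+2$ to $B'(z)/z$, this observation shows that all zeros of $B$ far from the real axis are simple. They are therefore zeros of $\bar B$, and hence of $\bar c_0B-c_0\bar B$. This combination has no constant term, so the same observation forces it to vanish identically. Evaluating at $0$ gives $c_0=\bar c_0$, and so $B=\bar B$. ∎

Theorem 2 follows. Claims 1 and 2 give $B=\bar B$ and $\kappa=\bar\kappa$, and $B=\bar B$ is condition (2) in the absence of noise.

To prove Theorem 5, let $\xi_1,\xi_2\in\mathbb R^2$ and $\xi_3=-\xi_1-\xi_2$. The average of $\exp(i\sum_kM\xi_k\cdot X_k)$ over $M\in O(2)$ depends only on the three distances between $X_1,X_2,X_3$. Its expectation is
$$T_P(\xi_1,\xi_2)\prod_{k=1}^3f(\|\xi_k\|),$$
where $T_P$ is the same expectation without noise. The function $T_P$ is entire on $\mathbb C^4$ and equals $1$ at the origin.

Equate these expectations for the two noisy point-sets, square, and use (2). Near the origin, where $f\ne0$, we obtain
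$$T_P^2\prod_{k=1}^3B_Q\big(\sqrt{\xi_k\cdot\xi_k}\big)=T_Q^2\prod_{k=1}^3B_P\big(\sqrt{\xi_k\cdot\xi_k}\big).$$
Both sides are entire, so the identity holds on $\mathbb C^4$. For $z\ne0$, compare the orders of vanishing along the smooth connected hypersurface $\xi_1\cdot\xi_1=z^2$. The factors with $k=2,3$ do not vanish identically on it, so $B_P$ and $B_Q$ have orders of the same parity at $z$. By Claim 2, $B_P=B_Q$, and the bags agree. ∎

### B. Proof of Theorem 3, part 1

Put $m=2n-3$. For $x\in\mathbb R^m$, let $P(x)$ be the point-set
$$(0,0),\ (x_1,0),\ (x_2,x_3),\ \dots,\ (x_{m-1},x_m).$$
Every $n$-point set is congruent to some $P(x)$, and it suffices to prove the theorem for almost every $x$.

Let $\Delta_1(x),\dots,\Delta_N(x)$ be the squared distances of $P(x)$. No nontrivial product of integer powers of these polynomials is constant, because any one of them can vanish while the others do not.

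Set $y(u)=\sum_{k\ge0}u^k/(k!)^2$, so that $J_0(z)=y(-z^2/4)$ and $(u\frac d{du})^2y=uy$. With $t=-z^2/4$, the function $n^2B_{P(x)}(z)$ becomes
$$b_x(t)=n+2\sum_{l=1}^Ny(t\Delta_l(x)),$$
which is entire in $(x,t)$. We will show that, for almost every $x$, any $m+1$ zeros of $b_x$ determine the bag.

We use the following case of [8, Theorem A].

> Let $V$ be a smooth irreducible complex variety and $G$ a semisimple algebraic group. Consider a flat algebraic $G$-connection on $V\times G$, possibly irregular, whose Galois group is $G$. Let $\mathcal V$ be a connected complex submanifold of a horizontal leaf, with Zariski dense projection to $V$. Then the Zariski closure of $\mathcal V$ has dimension at least $\dim\mathcal V+\dim G$.

An Ax–Schanuel theorem for Bessel functions appears in the work of Binyamini, Kiro, Kozma and Pila [9]. We claim no novelty for the next statement, but we derive it in the exact form that we need.

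**Claim 3:** Let $F\supset\mathbb C(x)$ be a finitely generated field of meromorphic functions on a polydisc $U\subset\mathbb C^m$, of transcendence degree $e$ over $\mathbb C(x)$. Let $u_1,\dots,u_L\in F$ be distinct, nonconstant and holomorphic. Then the $2L$ functions $y(u_i),y'(u_i)$ satisfy at most $e$ affine equations over $F$ with linearly independent linear parts.

*Proof:* Shrink $U$ so that no $u_i$ vanishes. Choose holomorphic maps $Y_i:U\to SL_2(\mathbb C)$, with first column $(y(u_i),u_iy'(u_i))^T$, such that
$$dY_i=\Omega_iY_i,\qquad\Omega_i=\begin{pmatrix}0&1\\u_i&0\end{pmatrix}\frac{du_i}{u_i}.$$
The $\Omega_i$ define a flat $SL_2^L$-connection over a smooth variety $V$ with function field $F$.

Suppose that its Galois group is $SL_2^L$. After shrinking again, $U$ embeds in $V$ with Zariski dense image, and the $Y_i$ lift it to a horizontal leaf. By the quoted theorem, $F(Y_1,\dots,Y_L)$ has transcendence degree at least $m+3L$ over $\mathbb C$. Since $\det Y_i=1$, the second columns contribute at most $L$. The first columns therefore have transcendence degree at least $2L-e$ over $F$, which gives the claim.

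It remains to compute the Galois group. For Bessel's equation of order zero it is $SL_2$ [12], and pulling back by a dominant map preserves its identity component. A subalgebra of $\mathfrak{sl}_2^L$ that projects onto each pair of factors is the whole algebra (the Goursat–Kolchin–Ribet argument [13, §1.8]). So we may take $L=2$.

If $u_1,u_2$ are algebraically independent, the connection is pulled back from a product and its group is $SL_2^2$. Otherwise, $u_1,u_2$ are meromorphic functions on a compact Riemann surface $\Gamma$. Suppose that the group is a proper subgroup of $SL_2^2$. Its Lie algebra is then the graph of an automorphism of $\mathfrak{sl}_2$, which is necessarily inner. After multiplying $Y_2$ on the right by a constant matrix in $SL_2$, the identity component is the diagonal, and so $A=Y_2Y_1^{-1}$ is algebraic. Replace $\Gamma$ by a finite cover on which $A$ and $r_i=u_i^{1/4}$ are meromorphic. Then
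$$dA=\Omega_2A-A\Omega_1,\qquad\det A=1.\tag{3}$$
We show that this forces $u_1=u_2$.

At a point where neither $u_i$ has a pole, each $\Omega_i$ has at most a simple pole, with nilpotent residue $R_i$. A pole of $A$ of order $k>0$ would make $-k$ an eigenvalue of the nilpotent map $M\mapsto R_2M-MR_1$. So $A$ is holomorphic there.

Now consider a point where some $u_i$ has a pole. Put $S_i=\operatorname{diag}(r_i,r_i^{-1})$ if $u_i$ has a pole there, and $S_i=I$ otherwise. In the first case, the connection matrix of $S_iY_i$ is
$$2\begin{pmatrix}0&1\\1&0\end{pmatrix}d(r_i^2)+\begin{pmatrix}1&0\\0&-1\end{pmatrix}\frac{dr_i}{r_i}.\tag{4}$$
Let $\tilde A=S_2AS_1^{-1}$. If only one $u_i$ had a pole, the first term of (4) would contribute a term of strictly lower order than all the others to the differential equation for $\tilde A$. So both have poles.

Hankel's expansion provides a formal solution of (4) of the form $T_i\operatorname{diag}(e^{2r_i^2},e^{-2r_i^2})$, with $T_i\in GL_2(\mathbb C[[r_i^{-2}]])$. Each entry $c$ of $T_2^{-1}\tilde AT_1$ is thus a formal Laurent series in a local coordinate, satisfying
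$$dc=c\,d(\pm2r_2^2\pm2r_1^2).$$
An exact form has no residue, so every nonzero entry has order zero. Hence $\tilde A$ is holomorphic at the point. Since some entry is nonzero, one of $r_2^2\pm r_1^2$ is also holomorphic, and so $u_2/u_1=1$ at the point. It follows that
$$A_{11}=\frac{r_1}{r_2}\tilde A_{11},\qquad A_{22}=\frac{r_2}{r_1}\tilde A_{22},\qquad A_{12}=\frac{\tilde A_{12}}{r_1r_2}$$
are holomorphic at the point, and that $A_{12}$ vanishes there.

These three entries are therefore constant on $\Gamma$. Since $u_1$ has a pole somewhere, $A_{12}=0$ and $A_{11}A_{22}=1$. The $(1,2)$ entry of (3) now reads
$$A_{22}\,\frac{du_2}{u_2}=A_{11}\,\frac{du_1}{u_1}.$$
Taking residues at a pole gives $A_{11}=A_{22}$. Thus $u_2/u_1$ is constant, and its value is $1$, a contradiction. ∎

Let $K^*$ be the multiplicative group of nonzero meromorphic functions on $U$. We record the linear part of an equation $\sum c_u\,y(u)=\text{const}$ as an element $\sum c_u[u]$ of the group ring $\mathbb C[K^*]$, deleting the terms with $u$ constant. Put $\mathcal A=\sum_l[\Delta_l]$.

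**Claim 4:** Let $t_1,\dots,t_M$ be distinct holomorphic functions on $U$ with $b_x(t_k(x))\equiv0$. Then they are algebraically independent over $\mathbb C(x)$, and $b_x'(t_k(x))\not\equiv0$ for each $k$.

*Proof:* The $t_k$ vanish nowhere, since $b_x(0)=n^2$. The abelian group $K^*/\mathbb C^*$ is torsion-free, so it admits a total order compatible with multiplication. The $\Delta_l$ lie in $N\ge3$ different classes of this group. For any nonzero $\alpha\in\mathbb C[K^*]$, the highest part of $\alpha\mathcal A$ is the highest part of $\alpha$ times a single $[\Delta_l]$, and likewise for the lowest part. These parts lie in different classes, so $\alpha\mathcal A$ involves a nonconstant function.

The elements $[t_k]\mathcal A$ thus remain linearly independent when constants are deleted. Up to a factor $2$, they are the linear parts of the $M$ equations $b_x(t_k)=0$. Claim 3, with $F=\mathbb C(x,t_1,\dots,t_M)$, gives $e\ge M$, which is the first assertion.

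If $b_x'(t_k)=2\sum_l\Delta_l\,y'(t_k\Delta_l)$ also vanished identically, we would have two independent equations over $\mathbb C(x,t_k)$. This is impossible, because $e=1$ for that field. ∎

**Claim 5:** In the setting of Claim 4, let $M=m+1$. Let $q:U\to\mathbb C^m$ be holomorphic, with $b_{q(x)}(t_k(x))\equiv0$ for all $k$. Then the functions $\Delta'_l=\Delta_l\circ q$ are a permutation of the $\Delta_l$.

*Proof:* Let $\mathcal A'=\sum[\Delta'_l]$, where the sum is over the $l$ with $\Delta'_l\not\equiv0$. This sum is nonempty because $b_q$ has zeros.

Call $k$ *exceptional* if some $t_k\Delta'_l$ is a nonzero constant, and let $s$ be the number of exceptional indices. For these indices $t_k\in\mathbb C(q)$, so the field $F=\mathbb C(x,q,t_1,\dots,t_M)$ has
$$e\le m+M-s<2M-s.$$
Apply Claim 3 to the $M$ equations $b_x(t_k)=0$ and the $M-s$ equations $b_q(t_k)=0$ with $k$ not exceptional. Their linear parts must be dependent. They have constant coefficients, and none of the elements $[t_k]\mathcal A$, $[t_k]\mathcal A'$ involved contains a constant function. Hence
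$$\alpha\mathcal A=\beta\mathcal A'\tag{5}$$
for some complex linear combinations $\alpha,\beta$ of the $[t_k]$, not both zero.

By Claim 4, the group $H$ generated by the $t_k$ and the $\Delta_l$ is free abelian on these generators. So $\mathbb C[H]$ is a Laurent polynomial ring, and in particular $\beta\ne0$. Since $\mathbb C[K^*]$ is a free $\mathbb C[H]$-module on coset representatives, (5) gives $\mathcal A'\in\mathbb C[H]$.

Write $\mathcal A'=\sum_h\lambda_h[h]$, where $h$ runs over the Laurent monomials in the $\Delta_l$, and each $\lambda_h$ is a Laurent polynomial in the $[t_k]$. By (5), $\beta\lambda_h$ equals $\alpha$ if $h$ is one of the $\Delta_l$, and equals $0$ otherwise. Thus $\mathcal A'=\lambda\mathcal A$, where $\lambda=\lambda_{\Delta_1}$ has nonnegative integer coefficients.

The coefficients of $\mathcal A$ sum to $N$, and those of $\mathcal A'$ sum to a number between $1$ and $N$. So $\lambda=[g]$ for a single Laurent monomial $g$ in the $t_k$, and the $\Delta'_l$ are a permutation of the $g\Delta_l$.

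Finally, $b_x(gt_k)=b_q(t_k)=0$. By the algebraic independence in Claim 4, $gt_k$ must be one of $t_1,\dots,t_M$. Multiplication by $g$ therefore permutes these functions, so $g^M=1$. Since $H$ is torsion-free, $g=1$. ∎

**Claim 6:** For almost every $x\in\mathbb R^m$, all zeros of $b_x$ are simple, and $P(q)$ has the same bag as $P(x)$ whenever $q\in\mathbb R^m$ and $b_q$ shares $m+1$ distinct zeros with $b_x$.

*Proof:* Consider two semianalytic sets. The first consists of the $(x,t)\in\mathbb R^m\times\mathbb C$ with $b_x(t)=b_x'(t)=0$. The second consists of the $(x,q,t_1,\dots,t_{m+1})\in\mathbb R^{2m}\times\mathbb C^{m+1}$ for which the $t_k$ are distinct common zeros of $b_x$ and $b_q$, and the two bags differ.

Each set is a countable union of real-analytic submanifolds [14]. Suppose that its projection to $x$ is not a null set. By Sard's theorem, the projection is a submersion at some point of one of these submanifolds, so it has a real-analytic local section. The functions $t(x)$, or $q(x)$ and $t_k(x)$, extend holomorphically to a polydisc, on which they satisfy the same equations. This contradicts Claim 4 for the first set and Claim 5 for the second. ∎

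Let $P$ be generic and satisfy Claim 6, and let $(Q,\bar\kappa)$ be as in part 1. The strip $|\operatorname{Im}z|<a$ contains at least $4(n-1)$ zeros of $B_P$, all simple. By Claim 1 they are zeros of $B_Q$. They give $2n-2=m+1$ distinct values of $t=-z^2/4$, so the bags agree by Claim 6. The shapes then agree by Theorem 1, and the noises agree by Claim 1. ∎

### C. Proof of Theorem 3, part 2

Suppose that all zeros of $B_P$ are simple. Since $B_P\ge0$ on the real axis and $B_P>0$ on the imaginary axis, no zero lies on either axis. Hence $\nu_P(0)=0$, and the zeros come in quadruples $\pm z,\pm\bar z$. In particular, $a<a^*(P)$ implies $\nu_P(a)\le4(n-2)$, so that $m-\frac12\nu_P(a)\ge1$.

**Claim 7:** For almost every $x$ and every $a>0$, there are a number $h>a$ and a submanifold $\mathcal M\subset\mathbb R^m$ through $x$, of dimension at least $m-\frac12\nu_{P(x)}(a)$, with the following property. The functions $B_{P(q)}$, $q\in\mathcal M$, all have the same zeros with multiplicity in $|\operatorname{Im}z|\le h$, and none on its boundary.

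*Proof:* For rational $h>0$, let $O_h$ be the set of $q$ such that $P(q)$ has distinct points and $B_{P(q)}$ has no zero with $|\operatorname{Im}z|=h$. By (1), the zeros in the strip are bounded locally uniformly in $q$. So $O_h$ is open, and on each of its components the number of zeros in the strip is a constant $2j$.

The power sums of these zeros of degrees $2,4,\dots,2j$ determine the zeros. They are real by symmetry under conjugation, and real-analytic in $q$ by the argument principle. The resulting map to $\mathbb R^j$ has locally constant rank outside a null set. There its fibers are locally manifolds of dimension at least $m-j$.

Discard these countably many null sets, together with the $x$ for which $P(x)$ has repeated points. Given a remaining $x$ and any $a>0$, choose a rational $h>a$ with $\nu_{P(x)}(h)=\nu_{P(x)}(a)$, and take the fiber through $x$. ∎

**Claim 8:** Let $x,a,h,\mathcal M$ be as in Claim 7, and let $\psi$ be an isotropic density varying at rate at most $a$. For every $q\in\mathcal M$ close to $x$, there is a positive isotropic density $\psi_q$ such that $(P(q),\psi_q)$ and $(P(x),\psi)$ have the same distribution of distances.

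*Proof:* Write $B_q=B_{P(q)}$, and let $q\to x$ in $\mathcal M$. The ratio $B_x/B_q$ is holomorphic on the strip $|\operatorname{Im}z|\le h$ and tends to $1$ at infinity. By (1), it converges to $1$ uniformly on the boundary as $q\to x$, and hence on the whole strip by the maximum principle. Let $R_q$ be its principal square root. This function is even, it is real on $\mathbb R$, and $R_q(0)=1$. By (2), it suffices to show that $f(\|\xi\|)R_q(\|\xi\|)$ is the Fourier transform of a positive integrable function.

Let $E_q=nB_q-1$. As a function of $\|\xi\|$, this is the Fourier transform of the measure $\omega_q$ that spreads mass $2/n$ uniformly over each circle of radius $\sqrt{\Delta_l(q)}$ about the origin. Let $\Theta(\alpha,\beta)$ be the Taylor polynomial of total degree $5$ of $\sqrt{(1+\alpha)/(1+\beta)}$ at the origin, and note that $\Theta(\alpha,\alpha)=1$. Write
$$R_q=\Theta(E_x,E_q)+g_q.$$
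By (1), $|g_q(z)|\le C(1+|z|)^{-3}$ on the strip, with $C$ independent of $q$. Also $g_q\to0$ uniformly there.

The first term is the transform of the signed measure $\eta_q=\Theta(\omega_x,\omega_q)$, where products are convolutions. These measures have uniformly bounded supports and total variations, and they converge weakly to $\delta_0$. Because $\log\psi$ is Lipschitz, the functions $v\mapsto\psi(p-v)/\psi(p)$, $p\in\mathbb R^2$, are uniformly bounded and equicontinuous on compact sets. Hence $(\psi*\eta_q)/\psi\to1$ uniformly.

For the second term, every $\zeta\in\mathbb C^2$ satisfies
$$\big|\operatorname{Im}\sqrt{\zeta\cdot\zeta}\big|\le\|\operatorname{Im}\zeta\|,\qquad|\zeta\cdot\zeta|\ge\|\operatorname{Re}\zeta\|^2-\|\operatorname{Im}\zeta\|^2.$$
Since $g_q$ is even, $g_q(\sqrt{\zeta\cdot\zeta})$ is holomorphic on the tube $\|\operatorname{Im}\zeta\|\le h$. Its $L^1$ norms on the planes $\operatorname{Im}\zeta=\text{const}$ tend uniformly to zero. Shifting the contour of integration shows that its inverse Fourier transform $\gamma_q$ satisfies
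$$|\gamma_q(v)|\le\epsilon_q\,e^{-h\|v\|},\qquad\epsilon_q\to0.$$
Because $h>a$, it follows that $(\psi*\gamma_q)/\psi\to0$ uniformly.

Thus $\psi_q=\psi*(\eta_q+\gamma_q)$ is real and isotropic, and $\psi_q/\psi\to1$ uniformly. For $q$ close to $x$ it is positive. Its transform is $fR_q$, so its integral is $1$. ∎

Each shape is represented by only finitely many $q$. Claims 7 and 8 therefore prove part 2. ∎

### D. Proof of Theorem 4

The product $D\,a^*(P)$ is invariant under scaling. For the upper bound, take $D=1$ and assume that $a^*>0$. Choose one zero $z_k$ from each pair $\pm z$ of zeros of $B_P$, with multiplicity, so that $a_k=\operatorname{Im}z_k\ge0$. Fewer than $2n$ of the $a_k$ are smaller than $a^*$. Also $|z_k|>1$, because $|B_P-1|\le J_0(i)-1<1$ on the closed unit disc.

On the imaginary axis all terms of $B_P$ are positive. Keeping only a pair of points at distance $1$, we get, for $s\ge0$,
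$$B_P(is)\ge\frac{2J_0(is)}{n^2}\ge e^{s-\Lambda(s)},\qquad\Lambda(s)=2\log n+\tfrac12\log(1+s)+C_0,$$
with $C_0$ absolute. Hadamard's product $B_P(z)=\prod_k(1-z^2/z_k^2)$ then gives
$$s-\Lambda(s)\le\sum_k\log\Big(1+\frac{s^2}{|z_k|^2}\Big).\tag{6}$$

The function $e^{iz}B_P(z)$ is bounded by $1$ in the upper half-plane, so its modulus is at most that of its Blaschke product. At $z=is$, using $\operatorname{artanh}r\ge r$, this yields
$$\sum_k\frac{2a_ks}{|z_k|^2+s^2}\le\sum_k\log\left|\frac{is-\bar z_k}{is-z_k}\right|\le\Lambda(s).$$
Since $\Lambda$ is increasing, integration from $0$ to $s$ gives
$$\sum_ka_k\log\Big(1+\frac{s^2}{|z_k|^2}\Big)\le s\Lambda(s).\tag{7}$$

Split the sum in (6) according to whether $a_k<a^*$, and apply (7) to the terms with $a_k\ge a^*$. We find
$$s-\Lambda(s)\le2n\log(1+s^2)+\frac{s\Lambda(s)}{a^*}.$$
Take $s=Kn\log^2n$. For a large absolute constant $K$ and all $n\ge3$, we have $\Lambda(s)+2n\log(1+s^2)\le s/(2\log n)$. Therefore
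$$a^*\le\Lambda(s)\Big(1+\frac1{\log n}\Big)\le\tfrac52\log n+\log\log n+C.$$

For the lower bound, let $P_0$ consist of $(\pm\frac12,0)$ and $n-2$ copies of the origin. Then
$$n^2B_{P_0}(z)=(n-2)^2+2+4(n-2)J_0(z/2)+2J_0(z).$$
Put $a=\frac52\log n-K'$, where $K'$ is a large absolute constant. If $a\le0$ there is nothing to prove. Otherwise, by (1), a zero with $|\operatorname{Im}z|\le a$ satisfies
$$n^2\le C_1|z|^{-1/2}\big(ne^{a/2}+e^a\big)\le2C_1|z|^{-1/2}e^{-K'/2}n^{5/2},$$
with $C_1$ absolute. For $K'$ large, this forces $|z|\le n/10$. Since $B_{P_0}(0)=1$ and $|B_{P_0}(z)|\le e^{|z|}$, Jensen's formula shows that there are at most $en/10<n$ such zeros.

Now let $P$ be close to $P_0$. The terms of $n^2B_P$ with both points near the origin add up to a function that is nonnegative on $\mathbb R$. Its derivative tends to zero uniformly on the strip $|\operatorname{Im}z|\le a$ as $P\to P_0$, so its real part is eventually at least $-\frac12$ there. The two remaining diagonal terms contribute $2$. By (1), the other terms have total modulus less than $1$ on the part of the strip where $|z|\ge R$, for some $R$ independent of $P$.

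All zeros of $B_P$ in the strip thus lie in a fixed compact set. By Hurwitz's theorem, $\nu_P(a)\le\nu_{P_0}(a)<4(n-1)$ for $P$ close enough to $P_0$, and so $a^*(P)>a$. Since the diameter of $P$ tends to $1$, we have $D\,a^*(P)\ge\frac52\log n-K'-1$ on a neighborhood of $P_0$. ∎
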